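# How small can the penalty be when MAPs are found through cost-based abduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar's transformation from the MAP problem to cost-based abduction makes each line of each probability table an assumable hypothesis, and adds a large penalty to its cost to discourage inconsistent proofs. We ask how many rules are needed when the penalty is lowered to $q$. We consider positive tables, and systems in which only lines are assumable and the rules depend on the entries only through bounds $\lambda_1\ge\dots\ge\lambda_n$ on the logarithmic ranges of the tables. For $q\ge1$, the worst-case answer is $\max_j(\lambda_j/q)^{\Theta(j)}$, up to a constant factor in $q$ and a polynomial factor in the size of the network. In particular, if all bounds equal a sufficiently large $\lambda$, then every penalty above $\lambda$ admits a system of linear size, while a penalty smaller by a constant factor can force size $2^{\Omega(n)}$. The lower bound uses no complexity assumption.

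## 1. Introduction

A cost-based abduction system [5] consists of hypotheses, their assumability costs, rules of the form $h_1\wedge\dots\wedge h_k\to h$, and a goal set. We identify a *proof* with a set of assumptions from which the rules derive every goal. Its cost is the total cost of these assumptions. Least-cost proofs can be sought by best-first search [5] or by integer programming [14].

A belief network is a directed acyclic graph on variables $v_1,\dots,v_n$ with a conditional probability table at each node. A *line* $\ell$ of a table gives values to the node and its parents, and carries a probability $P(\ell)$. A full assignment $A$ selects a set $L(A)$ with one line from each table, and

$$P(A)=\prod_{\ell\in L(A)}P(\ell).$$

Given a partial assignment $\mathcal E$, the evidence, a MAP is a most probable full assignment extending $\mathcal E$.

Abdelbar [1] reduces the MAP problem to abduction in linear time. Each line becomes a hypothesis $h_\ell$ of cost

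$$c(h_\ell)=-\log P(\ell)+q. \tag{1}$$

Rules cannot forbid a proof from giving a node two values, so the *penalty* $q$ must make this unprofitable. Abdelbar takes $q=Q=-\sum_v\log Q_v$, where $Q_v$ is the smallest entry in the table of $v$.

His rules can require a penalty of this order. Let a fair binary root have $2k$ observed children, with $k$ of them favoring each root value by a factor $e^\lambda$. Assuming both root values costs an extra $q+\log2$ and saves $k\lambda$. But a large penalty hides the probabilities under an offset $nq$, which weakens any relative-error guarantee offered by an abduction heuristic. It is natural to ask whether better rules can do the work of the penalty.

In this paper, we determine how many rules this takes. Suppose that the entries in the table of $v_j$ are positive and within a factor $e^{\lambda_j}$ of one another, where $\lambda_1\ge\dots\ge\lambda_n\ge0$. Put

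$$\Phi(q)=\max\Big\{1,\ \max_j\,(\lambda_j/q)^j\Big\}. \tag{2}$$

We keep the assumable hypotheses and the costs (1). The rules may be arbitrary, provided that they work for all tables with these bounds. For a network of size $N$, we construct a system of size $(N\Phi(q/2))^{O(1)}$, and of linear size if $q>\lambda_1$. Conversely, for every sequence $\lambda$ and every $q\ge1$, some network structure requires size $\Phi(Cq)^c$, where $c,C>0$ are absolute constants.

The penalty replaces negation by counting, as in Berkowitz's treatment of slice functions [2]. The closest relative of our construction is that of Ikenmeyer et al. [9], who protect an $n$-input circuit against $k$ doubly valued inputs with overhead $n^{O(k)}$. To keep the input size out of the base of the exponential, we use Karp–Rabin fingerprints [10]. Marx [12] has also used hashing inside monotone circuits.

The converse is a lower bound on monotone circuits. The lifting theorems of [6,11], applied to parity equations as in [7], need domains that grow polynomially with the number of variables. They therefore reach only penalties $q\le\lambda_j/j^{\Omega(1)}$. Near the threshold we need a bound of $2^{\Omega(N)}$ for $N$ inputs, whereas the best published bound for an explicit function that we know of is $2^{N^{1/2-o(1)}}$ [3]. We prove the required bound directly.

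That proof borrows the parity instances of Grigoriev [8] and Schoenebeck [15], the gate-by-gate removal of exceptional inputs [6,13], and the testing of a computation against a signed density [4]. It also uses a recursion resembling the proof of the Sauer–Shelah lemma, and the familiar device of sprinkling independent samples.

## 2. Algorithm

This section gives the construction. Its correctness and the matching lower bound are proved in Section 3.

**Notation.** Logarithms are natural. The *skeleton* of a network is its graph together with the domains of its nodes. Its size $N$ is the total length of all lines. The *family* of a node consists of the node and its parents, and $\ell(u)$ is the value that $\ell$ gives to $u$. Table $j$ is the table of $v_j$. Tables *obey* $\lambda$ if they are positive and satisfy the bounds stated before (2).

**Notation.** The size of an abduction system is the number of its hypotheses plus the total length of its rules. Only the hypotheses $h_\ell$ will be assumable, so we regard a proof as a set of lines.

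**Algorithm 1.**

*Input:* a network obeying $\lambda$, evidence $\mathcal E$, and a penalty $q>0$.

*Output:* a cost-based abduction system.

*Procedure:*

(i) Let $\eta$ be the number of indices $j$ with $\lambda_j\ge q$, and let $M=\lceil\Phi(q/2)^2\rceil$. Give the lines distinct codes $\kappa(\ell)\in\{1,2,4,\dots,2^{N-1}\}$.

(ii) Create the hypotheses $h_\ell$ with costs (1).

(iii) Create the following *agreement block*, and make its conclusion $g$ a goal.

- For each line $\ell$ of each node $v$, and each $u$ in the family of $v$, add $h_\ell\to h_{v,u,\ell(u)}$.
- For each node $u$ and each value $a$ of $u$ allowed by $\mathcal E$, add $\bigwedge_v h_{v,u,a}\to h_u$. Here $v$ ranges over the nodes whose family contains $u$.
- Add $\bigwedge_u h_u\to g$.

(iv) For each $1\le j\le\eta$ and each of the first $NM^2$ primes $p$, create a goal $g_{j,p}$ and do the following with fresh hypotheses.

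- For each line $\ell$ of the first $j$ tables, each $i\le j$, each $b\in\mathbb Z_p$, and each line $\ell'$ of table $i$, add
$$f(\ell,i-1,b)\wedge h_{\ell'}\to f(\ell,i,b+\kappa(\ell')).$$
If $\ell$ belongs to table $i$, use only $\ell'=\ell$. If $i=1$, use only $b=0$ and omit the first antecedent.
- For each $b\in\mathbb Z_p$, add a fresh copy of the agreement block with conclusion $g_{j,p}$. The copy reads $f(\ell,j,b)$ in place of $h_\ell$ for lines of the first $j$ tables, and reads $h_\ell$ for all other lines.

## 3. Analysis

**Definition 2.** Fix a skeleton, evidence $\mathcal E$, bounds $\lambda$ and a penalty $q$. A system of rules and goals whose assumable hypotheses are the $h_\ell$ is *correct* if, for all tables obeying $\lambda$, its least-cost proofs under (1) are exactly the sets $L(A)$ with $A$ a MAP. The rules may be cyclic.

**Lemma 3.** *In the system produced by Algorithm 1, every assignment $A\supseteq\mathcal E$ gives a proof $L(A)$ of cost $nq-\log P(A)$.*

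**Proof.** The lines of $L(A)$ agree on every node, so they derive $g$. Given $j$ and $p$, let $b$ be the sum modulo $p$ of the codes of its first $j$ lines. Then $f(\ell,j,b)$ is derived for each of these lines, and copy $b$ derives $g_{j,p}$. The cost follows from (1). □

**Lemma 4.** *From any proof $S$ in that system one can compute, in time polynomial in the size of the system, an assignment $A\supseteq\mathcal E$ such that either $S=L(A)$ or $c(L(A))<c(S)$.*

**Proof.** Since $S$ derives $g$, it meets every table. Say it has $1+d_i$ lines in table $i$. Let $j\in\{0,\dots,\eta\}$ be largest with $\prod_{i\le j}(1+d_i)\le M$.

Suppose $j>0$. A *selection* is a choice of one line of $S$ from each of the first $j$ tables. There are at most $M$ selections, and their code sums are distinct integers below $2^N$. A difference of two sums has fewer than $N$ prime factors, so some prime $p$ of step (iv) separates all the selections.

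Some copy $b$ derives $g_{j,p}$. The hypothesis $f(\ell,j,b)$ is derived exactly when $\ell$ lies in a selection with sum $b$ modulo $p$. Hence this copy sees exactly one line of $S$ in each of the first $j$ tables. If $j=0$, use the original block instead.

For each node $u$, let $A(u)$ be a value whose rule derives $h_u$ in this block. Then $A\supseteq\mathcal E$. Whenever the block sees only one line of a table, that line agrees with $A$ on the whole family. Thus $S$ contains the line of $A$ in table $i$ whenever $i\le j$ or $d_i=0$.

Each such table contributes at least $qd_i$ to $c(S)-c(L(A))$. Every other table contributes at least $qd_i-\lambda_i$. For $i>\eta$ we have $\lambda_i<q$, so the contribution is nonnegative, and it is positive if $d_i>0$. The first $\eta$ tables together contribute at least

$$q\sum_{i\le\eta}d_i-\sum_{j<i\le\eta}\lambda_i. \tag{3}$$

If $j=\eta$, the total is therefore positive unless every $d_i$ is zero, in which case $S=L(A)$.

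If $j<\eta$, put $k=j+1$ and $\rho=\Phi(q/2)^{1/k}$. By (2), $\rho\ge2\lambda_k/q$. Also $\Phi(q/2)\ge2^\eta$, so $\rho\ge2^{\eta/k}\ge\max(2,\eta/k)$. The maximality of $j$ and the arithmetic–geometric mean inequality give

$$\sum_{i\le k}d_i>k(\rho^2-1)\ge\tfrac34k\rho^2\ge\tfrac34\eta\rho>\eta\lambda_k/q.$$

Hence (3) is positive. □

We turn to the lower bound. We use one published result, which holds for random parity equations [8,15].

> There are constants $0<\delta<1$ and integers $\Delta,r_0\ge2$ with the following property. For every $r\ge r_0$, with $w=\lceil\delta r\rceil$, there is a system of $\Delta r$ equations modulo 2 in $z_1,\dots,z_r$, each on three variables, such that every assignment violates at least a third of them and $0=1$ is not derivable. Here the *derivable* equations are obtained from the system and $0=0$ by repeatedly adding two equations whose sum has at most $41w$ variables.

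Fix such a system. An assignment to a set $K$ of variables is *admissible* if it satisfies every derivable equation whose variables lie in $K$.

Write $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$. Let $\mu$ be the sum of $(-1)^b\chi_T$ over the derivable equations $\sum_{i\in T}z_i=b$. Each $T$ occurs at most once, so $|\mu|\le2^r$. For uniform $z$ and $|K|\le41w$,

$$\mathbb E[\mu(z)\mid z_K]\ \begin{cases}\ge1&\text{if $z_K$ is admissible,}\\=0&\text{otherwise.}\end{cases} \tag{4}$$

Indeed, the derivable equations inside $K$ form a group. The conditional mean is the sum of a character of this group, and the character is trivial exactly when $z_K$ is admissible.

Fix an integer $t\ge10$, and put $s=t^8$, $m=t^{20}$ and $\Omega=\{1,\dots,m\}$. In our network, each variable $z_i$ will be represented by a node with domain $\Omega$ whose values carry binary labels. The next definition describes a set $X\subseteq\Omega^r$ that can realize every pattern of labels outside a set $I$ of coordinates.

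**Definition 5.** A *sample* $G$ consists of $s$ pairs $(a_{i,k,0},a_{i,k,1})\in\Omega^2$, $1\le k\le s$, for each coordinate $i\le r$. The last subscript is the *label* of the entry. In a random sample, all entries are independent and uniform.

A *frame* is a tuple $(G,I,\sigma,\alpha)$ with $I\subseteq\{1,\dots,r\}$, $\sigma\in\{0,1\}^I$ and $\alpha\in\Omega^I$. For $i\in I$, let $W_i$ be the multiset $\{\alpha_i,a_{i,1,\sigma_i},\dots,a_{i,s,\sigma_i}\}$.

Given $X\subseteq\Omega^r$, put $X^r=X$. For $i=r,\dots,1$, let $X^{i-1}$ consist of the words $u\in\Omega^{i-1}$ satisfying the following condition:

- if $i\in I$, then $ua\in X^i$ for some $a\in W_i$;
- if $i\notin I$, then for at least $t$ indices $k$, both $ua_{i,k,0}$ and $ua_{i,k,1}$ lie in $X^i$.

The frame *fits* $X$ if $X^0$ contains the empty word.

Given $x\in X$, $z\in\{0,1\}^r$ and a sample $G$, the following *scan* finds a set $I$ such that $(G,I,z_I,x_I)$ fits $X$. Process $i=r,\dots,1$. The decisions already made determine $X^i$, and hence

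$$O_i=\{a\in\Omega: x_1\cdots x_{i-1}a\in X^i\}.$$

If fewer than $t$ pairs of coordinate $i$ lie inside $O_i$, put $i$ in $I$ and read $z_i$. Otherwise leave $i$ out. In both cases, $x_1\cdots x_i\in X^i$ implies $x_1\cdots x_{i-1}\in X^{i-1}$, so the resulting frame fits. Notice that, for fixed $X$, $x$ and $G$, the scan is a decision tree in $z$ that reads only $z_I$.

**Lemma 6.** *For $X\subseteq\Omega^r$, let $X^*$ consist of those $x\in X$ such that, for every $z$, the scan with a random sample returns $|I|>w$ with probability at most $t^{-w/2}$. Then $X\setminus X^*$ has density at most $8^rt^{-w/2}$ in $\Omega^r$.*

**Proof.** Fix $z$, and choose $x\in\Omega^r$ uniformly and independently of $G$. We show that

$$\Pr[x\in X\text{ and }|I|>w]\le4^rt^{-w}. \tag{5}$$

The lemma then follows from Markov's inequality and a union bound over $z$.

Put $\varepsilon=t^{-2}$. Call $i\in I$ *thin* if at most an $\varepsilon$-fraction of $W_i$ lies in $O_i$, and *unlucky* otherwise.

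First fix $x\in X$ and reveal $G$ from coordinate $r$ downward. The set $O_i$ is known before coordinate $i$ is revealed. Let $\beta$ be its density. If $i$ is unlucky, then at least $\varepsilon s/2$ of the entries $a_{i,k,z_i}$ lie in $O_i$, while fewer than $t$ pairs do. We apply Chebyshev's inequality in two cases.

- If $\beta\le\varepsilon/4$, the first event has probability at most $4/(\varepsilon s)\le\varepsilon$.
- If $\beta>\varepsilon/4$, the number of pairs inside $O_i$ is binomial with mean at least $t^4/16\ge2t$. The second event then has probability at most $64/t^4\le\varepsilon$.

So all members of a given set $U$ are unlucky with probability at most $\varepsilon^{|U|}$.

Next fix sets $U\subseteq I$, and form the sets $X^i$ from the frame $(G,I,z_I,x_I)$. Condition on the multisets $W_i$ for $i\in I$, and on the coordinates of $G$ outside $I$. This determines every $X^i$. The $x_i$ remain independent, and by exchangeability $x_i$ is a uniform entry of $W_i$ for $i\in I$.

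If the scan returns $I$ and all members of $U$ are thin, then each $x_i$ with $i\in U$ falls in a set that is determined by $x_1,\dots,x_{i-1}$ and contains at most an $\varepsilon$-fraction of $W_i$. This has probability at most $\varepsilon^{|U|}$.

If $|I|>w$, at least $w/2$ coordinates are of the same kind. Summing over $U$ in the first case and over $(U,I)$ in the second gives $(2^r+3^r)\varepsilon^{w/2}\le4^rt^{-w}$. □

**Definition 7.** The *pool* consists of 22 independent random samples. A *plan* specifies:

- a set $I$ with $|I|\le w$, and an admissible $\sigma\in\{0,1\}^I$;
- for each coordinate, which of the 22 samples supplies its pairs;
- for each $i\in I$, a position in the pool, at coordinate $i$ and with label $\sigma_i$, that supplies $\alpha_i$.

Once the pool is drawn, a plan determines a frame. The plan *fits* $X$ if this frame does. There are at most $3^r22^r(22s)^w\le2^{11r}t^{8w}$ plans.

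**Lemma 8.** *Let $X,Y,Y_1,Y_2\subseteq\Omega^r$ be fixed before the pool is drawn.*

*(a) If $X\subseteq Y_1^*\cup Y_2^*$, the probability that a given plan fits $X$ while no plan fits $Y_1$ or $Y_2$ is at most $2\cdot4^rt^{-10w}$.*

*(b) If $\Omega^r\setminus Y^*$ has density $\gamma$, the probability that no plan fits $Y$ is at most $2\cdot4^rt^{-10w}+2^r\gamma$.*

**Proof.** (a) In each coordinate, the given plan touches at most two samples. From the untouched ones, assemble twenty samples $G_1,\dots,G_{20}$. These are independent of each other and of the plan's frame.

*A random walk.* If the frame fits $X$, generate $x\in X$ and $z\in\{0,1\}^r$ from left to right.

- At $i\in I$, append the least element of $W_i$ that keeps the word in $X^i$, and set $z_i=\sigma_i$.
- At $i\notin I$, choose $k_i$ uniformly among the first $t$ indices provided by Definition 5. Choose $z_i$ uniformly, and append $a_{i,k_i,z_i}$.

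Each $x_i$ is a pool entry with label $z_i$, and $z$ is uniform subject to $z_I=\sigma$. By (4),

$$\mathbb E_{\rm walk}\,\mu(z)\ge1. \tag{6}$$

When the frame does not fit, we take all averages over the walk to be zero.

*Twenty scans.* Assign each $x\in X$ in advance to a set $Y_c$ with $x\in Y_c^*$. Scan $x$ in $Y_c$ with each of $G_1,\dots,G_{20}$, aborting any scan that asks for a $(w+1)$-st bit of $z$. Call $x$ *lost* if, for some $z$, all twenty scans abort. By the definition of $Y_c^*$, this has probability at most $2^rt^{-10w}$.

Together, the scans form a decision tree that reads a set $K(x,z)$ of at most $20w$ bits. Define $H_x(z)=\mu(z)$ if $x$ is not lost and $z$ is inadmissible on $K(x,z)$. Otherwise define $H_x(z)=0$.

The Fourier coefficients of $H_x$ have absolute value at most $2^r$, and

$$\widehat H_x(T)=0\quad\text{whenever }|T|\le21w. \tag{7}$$

To see (7), split the mean of $H_x\chi_T$ over the inadmissible leaves of the decision tree. On a leaf that reads $K$, condition on $z_{K\cup T}$ and apply (4).

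Suppose now that the given plan fits $X$ and no plan fits $Y_1$ or $Y_2$. Let $(x,z)$ be an outcome of the walk with $x$ not lost. Some scan finishes and returns a set $I'$ with $|I'|\le w$. If $z_{I'}$ were admissible, the frame found by this scan would come from a plan fitting $Y_c$. So $z_{I'}$ is inadmissible, and $H_x(z)=\mu(z)$. Thus (6) gives

$$1\le\sum_{|T|>21w}|F_T|+2^r\Pr_{\rm walk}[x\text{ is lost}],\qquad F_T=\mathbb E_{\rm walk}\big[\widehat H_x(T)\chi_T(z)\big]. \tag{8}$$

*Averaging over the pool.* The walk is independent of $G_1,\dots,G_{20}$, so the term for lost words in (8) has mean at most $4^rt^{-10w}$.

To bound $F_T$, choose independent uniform signs $\xi_{i,k}$ for $i\notin I$, and swap the entries of the frame's pair $(i,k)$ when $\xi_{i,k}=-1$. This preserves the distribution of the pool. It changes neither the sets $X^i$, nor the functions $H_x$, nor the joint law of $x$ and the indices $k_i$. Its only effect on $F_T$ is to multiply $\chi_T(z)$ by $\prod_{i\in T\setminus I}\xi_{i,k_i}$.

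Write $F_T^2$ as an average over two independent walks, and average over the signs. Only walks that use the same index at every $i\in T\setminus I$ contribute. This coincidence has probability at most $t^{-|T\setminus I|}\le t^{-20w}$. Therefore $\mathbb E F_T^2\le4^rt^{-20w}$, and the sum in (8) has mean at most $4^rt^{-10w}$. Markov's inequality proves (a).

(b) Repeat the argument with $X=\Omega^r$, $Y_1=Y_2=Y$ and a plan with $I=\emptyset$, which always fits. Declare every $x\notin Y^*$ lost as well. Averaged over the pool, the walk's word is uniform in $\Omega^r$, so this adds at most $2^r\gamma$ to the bound. □

**Lemma 9.** *There is a constant $t_0\ge10$ with the following property. Suppose that $t\ge t_0$, $r\ge r_0$, $(\Delta+1)r\le j\le n$ and $\lambda_j\ge t^{61}\max(q,1)$. Then there are a skeleton and evidence for which every correct system has size at least $t^{\delta r/9}$. The skeleton has size $O(n+rt^{60})$, and each node has at most three parents and at most $t^{20}$ values.*

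**Proof.** Among the first $j$ nodes, take $r$ roots with domain $\Omega$ and one binary *check node* for each equation. The parents of a check node are the three roots corresponding to its variables. All other nodes are binary and isolated. The evidence sets every check node and every isolated node to 1.

Assignments extending the evidence correspond to words $x\in\Omega^r$, and we write $L(x)$ for their line sets. Fix a correct system of size $Z$.

*Sets that must be proofs.* Each $x$ is the unique MAP when the roots are slightly biased toward $x$ and all other tables are uniform. Hence every $L(x)$ is a proof.

*Sets that must not be proofs.* Let $y$ give a label in $\{0,1\}$ to each value of each root. Let $S_y$ contain all lines of the $r$ roots, the observed lines of the isolated nodes, and those check lines with value 1 whose parents' labels satisfy the equation.

Choose $\theta$ with $\theta/(1-\theta)=e^{\lambda_j}$. Let a check node equal 1 with probability $\theta$ when its parents' labels satisfy its equation, and with probability $1-\theta$ otherwise. Make all other tables uniform. These tables obey $\lambda$.

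The labels of any $x$ violate at least $\Delta r/3$ equations. With $\bar q=\max(q,1)$, we obtain

$$c(S_y)-c(L(x))\le rm(q+\log m)+\Delta rm^3(q+\log2)-\frac{\Delta r\lambda_j}{3}\le\Delta r\Big(3m^3\bar q-\frac{\lambda_j}3\Big)<0.$$

Thus $S_y$ is cheaper than every assignment, and correctness implies that it is not a proof.

*A circuit.* Forward chaining stabilizes within $Z$ rounds. So proofs are recognized by a circuit with $\Gamma=O(Z^2)$ gates, each of which is an input line, a constant, or a binary AND or OR.

Process the gates in topological order. For a gate $g$, let $Y_g$ consist of the words $x$ such that $g$ is true on $L(x)$ and $x\notin Y_{g'}\setminus Y_{g'}^*$ for every earlier gate $g'$. These sets do not depend on the pool. If $g$ has inputs $g_1,g_2$, then

$$Y_g\subseteq Y_{g_1}^*\cup Y_{g_2}^*\ \text{ for OR},\qquad Y_g\subseteq Y_{g_1}^*\cap Y_{g_2}^*\ \text{ for AND}.$$

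For the output gate $o$, Lemma 6 shows that $\Omega^r\setminus Y_o^*$ has density at most $\Gamma8^rt^{-w/2}$.

Apply Lemma 8(b) to $Y_o$. Apply Lemma 8(a) to every plan, once at each OR gate and once for each input of each AND gate. The total failure probability is at most

$$2\cdot4^rt^{-10w}+\Gamma16^rt^{-w/2}+4\Gamma2^{13r}t^{-2w}\le\Gamma2^{15r}t^{-w/2}. \tag{9}$$

Since $m\ge(44s)^2$, the $44s$ pool entries at a given coordinate are distinct with probability at least $1/2$. They are distinct at every coordinate with probability at least $2^{-r}$.

Suppose that $\Gamma<2^{-16r}t^{w/2}$. By (9), some pool has distinct entries at every coordinate and suffers none of the failures. Let $y$ give each pool value its label, and give all other values label 0.

*Descending the circuit.* The output gate is false on $S_y$, and some plan fits $Y_o$. Whenever an AND or OR gate $g$ is false on $S_y$ and some plan fits $Y_g$, one of its inputs has the same two properties. For OR, both inputs are false and a plan fits the set of at least one. For AND, a plan fits the set of each input and at least one is false.

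We therefore reach a constant or an input line with these properties. A set fitted by a plan is nonempty, so we reach a line $\ell\notin S_y$ that occurs in some $L(x)$. It must be a check line whose parents' labels violate its equation.

All words of $Y_\ell$ agree at the three coordinates of that equation. Since the two entries of each pair differ, all three coordinates belong to the set $I$ of the fitting plan. The parents' values therefore lie in the multisets $W_i$ and have labels $\sigma_i$. But $\sigma$ is admissible, so these labels satisfy the equation, a contradiction.

Hence $\Gamma\ge2^{-16r}t^{\delta r/2}$. For a sufficiently large constant $t_0$, this gives $Z\ge t^{\delta r/9}$. □

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following hold for all $\lambda_1\ge\dots\ge\lambda_n\ge0$, with correctness as in Definition 2.*

*(a) For every $q>0$, every skeleton of size $N$ and all evidence, Algorithm 1 produces a correct system of size $(N\Phi(q/2))^{O(1)}$. The size is $O(N)$ if $q>\lambda_1$.*

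*(b) If $q\ge1$ and $\lambda_j\ge Cq$, there are a skeleton and evidence for which every correct system has size at least $(\lambda_j/q)^{cj}$. The skeleton has size $O(n+j\lambda_j/q)$ and at most three parents per node. In particular, for every $q\ge1$, some skeleton requires size at least $\Phi(Cq)^c$.*

**Proof.** (a) Correctness follows from Lemmas 3 and 4. The agreement block has size $O(N)$, and step (iv) is empty when $q>\lambda_1$. Otherwise each pair $(j,p)$ contributes size $O(N^2p)$. Both the number of pairs and the primes are polynomial in $NM$.

(b) Let $C=t_0^{61}$. If $j\ge(\Delta+1)r_0$, apply Lemma 9 with $r=\lfloor j/(\Delta+1)\rfloor$ and $t=\lfloor(\lambda_j/q)^{1/61}\rfloor$. For the boundedly many smaller $j$, a node with $\lceil\lambda_j/q\rceil$ values already requires enough hypotheses. For the last assertion, there is nothing to prove if $\Phi(Cq)=1$. Otherwise choose $j$ attaining the maximum in $\Phi(Cq)$. □

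**Corollary 11.** *(a) Suppose that every $\lambda_j$ equals $\lambda\ge C$. If $q>\lambda$, every skeleton has a correct system of linear size. If $q\le\lambda/C$, there are skeletons with bounded domains and at most three parents per node that require size $2^{\Omega(n)}$.*

*(b) For a network with positive tables, Abdelbar's penalty $Q$ can be replaced by any $q>0$ in a system of size $2^{O(Q/q)}N^{O(1)}$.*

**Proof.** Part (a) follows from Theorem 10(a) and from Lemma 9 with $t=t_0$ and $j=n$. For (b), let the $\lambda_j$ be the actual logarithmic ranges of the tables. Their sum is at most $Q$, so $\lambda_j\le Q/j$. Consequently $(2\lambda_j/q)^j\le(2Q/(jq))^j\le e^{Q/q}$. □

## 4. Concluding remark

With different rules, the penalty of [1] can be lowered from a sum over all tables to just above the largest range of a single table, and the system remains linear in size. Lemma 4 also turns every proof that a heuristic returns into an assignment of no greater cost, so no proof has to be discarded. Unlike [1], we do not claim that the $K$-th best proof gives the $K$-th best assignment.

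The lower bound concerns worst-case skeletons and systems in which only lines are assumable. Some restriction on how the rules use the entries is unavoidable, since otherwise a single rule could name the MAP. The threshold in Corollary 11(a) is located only to within the factor $C$, and its exact position remains open.
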